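\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{D_{KL}}
\newcommand{\RB}{R_{\mathrm{Bayes}}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\tth}{\tilde{\theta}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Penalties that give back the prior in Posterior Bootstrap, with finite-sample guarantees under model misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian posterior, averaged over data generated from the prior, equals the prior. We ask which penalty gives Posterior Bootstrap this property, and what the property is worth. For possibly misspecified models with bounded scores, every prior is given back by some penalty, and every penalty gives back exactly one prior. Although only a marginal law is constrained, the property controls accuracy. For every prior and every penalty, the mean squared error of a draw is at most a constant times the sum of two terms: the error of correctly specified Bayesian inference on a fixed fraction of the data, and the squared Wasserstein distance between the averaged output and the prior. If the weights vanish with positive probability, the first term can be replaced by the spread of the draws. The constants do not depend on the sample size, the prior or the penalty, nor, in regression, on the number of parameters. We deduce an approximate admissibility theorem without convexity, and an algorithm for hierarchical models that needs no tuning of the prior weight.
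\end{abstract}

\section{Introduction}
\subsection{Prior information in Posterior Bootstrap}

Weighted Likelihood Bootstrap \citep{NR94} draws a parameter by maximizing a randomly weighted log likelihood. In large samples its draws have the sandwich covariance \citep{LHW19}, which makes it attractive when the model is wrong, but it has no place for a prior. The usual remedy is a penalty $\psi$, so that a draw is
\begin{equation}\label{eq:pb}
\tth\in\argmax_{t\in\Theta}\Big\{\sum_{i=1}^n w_i\log f_i(x_i|t)+\psi(t)\Big\},
\end{equation}
with independent weights $w_i$. The index on $f_i$ allows for fixed covariates.

The Posterior Bootstrap of \citet{P21} uses exponential weights and $\psi=w_0\log\pi$, where $\pi$ is the prior. The factor $w_0$ is chosen so that $\pi$ enters an Edgeworth expansion as it would enter a posterior. That paper identifies two obstacles. With correlated coordinates the equation for $w_0$ may have no solution. Moreover, priors with atoms or unbounded densities cannot be used as penalties. For these it turns to pseudo-samples \citep{FLH19}, whose weight it calibrates only for conjugate priors.

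We consider a different requirement, which makes sense for every prior and every $n$. Suppose that
\begin{equation}\label{eq:truth}
\theta^*\sim\pi,\qquad x_i\mid\theta^*\sim P_{\theta^*,i}\quad\text{independently for } i=1,\ldots,n,
\end{equation}
where $P_{t,i}$ need not have density $f_i(\cdot|t)$. This describes, for example, one group of a hierarchical model with a misspecified likelihood. A draw from the correct posterior has marginal law $\pi$. We say that \eqref{eq:pb} \emph{preserves} $\pi$ if $\tth$ also has marginal law $\pi$. Is there always a penalty that achieves this, and are the resulting draws any good?

The second question looks unpromising, since a method that ignores the data and samples from $\pi$ meets the requirement. We show that a maximizer with a fixed penalty cannot behave in this way. If it preserves $\pi$, then up to a constant it is as accurate as a Bayesian who knows the true mechanism \eqref{eq:truth} and sees a fixed fraction of the sample. If it does not preserve $\pi$, any further error is visible in the marginal law of $\tth$. This is Theorem~\ref{thm:accuracy}. Theorem~\ref{thm:spread} gives the corresponding statement for the uncertainty that the draws report.

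\subsection{Known properties of penalized and prior-matching methods}

The theory of \citet{P21} is asymptotic in fixed dimension, as are its extension to modular inference \citep{PKJ21} and the treatment of constraints by \citet{RX26}. In high dimension there are results for particular penalties, notably the lasso \citep{NN22} and the spike-and-slab lasso \citep{NRo23}. We know of no earlier guarantee for \eqref{eq:pb} that covers arbitrary priors, or arbitrary penalties, relative to the Bayes risk.

Recovering the prior is a standard check of posterior samplers \citep{G04,T18}. Estimators constrained to reproduce features of the prior go back at least to \citet{L84}. Under squared error, the best estimator with law $\pi$ transports the posterior mean to $\pi$ \citep{FMM21,GS24}. This construction starts from the correct posterior, whereas \eqref{eq:pb} starts from a weighted and possibly wrong likelihood. \citet{L25} studies maps that take noisy observations directly towards the law of the signal. \citet{Gr11} showed that the penalty suited to a prior need not be its log density. The duality behind Theorem~\ref{thm:existence}(a) is also used to invert choice probabilities in random utility models \citep{CGS16}.

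The closest risk bounds concern least squares over convex sets. \citet{C14} proved that this estimator is admissible up to a constant, and \citet{CGZ17} extended the result to convex penalties. \citet{KPR23} showed that its variance is at most of minimax order, and derived approximate admissibility from a fixed point of its mean. Corollary~\ref{cor:admissible} replaces that fixed point by a preserved prior and needs no convexity.

\subsection{Measures of accuracy and spread}

Let $\Theta$ be a subset of a separable Hilbert space with norm $\|\cdot\|$, and let $\Was$ be the associated quadratic Wasserstein distance. Expectations are taken over \eqref{eq:truth} and all algorithmic randomness. Write $\tilde\pi$ for the marginal law of $\tth$, and $\tth^\dagger$ for a second draw from the same data, conditionally independent of the first. We study
\[
R=E\|\tth-\theta^*\|^2,\qquad V=E\|\tth-\tth^\dagger\|^2,\qquad \Delta=\Was(\tilde\pi,\pi)^2 .
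\]
Thus $R$ is the error of a draw, $V$ is the spread of the draws, and $\Delta=0$ exactly when $\pi$ is preserved. For the correct posterior, $R=V$ and $\Delta=0$.

Our benchmark is the following. Keep each observation, together with its index, independently with probability $\epsilon$. Draw from the posterior given the kept observations under the true mechanism \eqref{eq:truth}. We denote the mean squared error of this draw by $\RB(\epsilon)$. It is twice the smallest mean squared error of any estimator based on the thinned sample.

\section{Posterior Bootstrap via prior-preserving penalties}\label{sec:main}
\subsection{Methodology}

In Sections~\ref{sec:main} and \ref{sec:hier} the set $\Theta$ is compact and the sample spaces are standard Borel. A \emph{penalty} is an upper semicontinuous function $\psi:\Theta\to[-\infty,\infty)$ that is finite somewhere. Ties in \eqref{eq:pb} are broken by a measurable, possibly randomized rule that uses only the weights and the observations with positive weight. We fix $t_0\in\Theta$ and put $\ell_i(x,t)=\log f_i(x|t)-\log f_i(x|t_0)$.

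\begin{assumption}[Smoothness]\label{as:smooth}
There are measurable functions $\rho_i:\Theta^2\to[0,B]$ such that, for all $x$ and all $s,t\in\Theta$,
\[
|\ell_i(x,s)-\ell_i(x,t)|\le\rho_i(s,t),\qquad
\KL(P_{s,i}\|P_{t,i})\le\rho_i(s,t)^2,\qquad
\sum_{i=1}^n\rho_i(s,t)^2\le\|s-t\|^2 .
\]
\end{assumption}

\begin{assumption}[Identifiability]\label{as:ident}
Let $M(s,t)=\sum_i\int\ell_i(x,t)P_{s,i}(\mathrm{d}x)$. For some $\mu>0$ and some bounded measurable function $b$,
\[
\{M(s,s)-b(s)\}-\{M(s,t)-b(t)\}\ge\mu\|s-t\|^2,\qquad s,t\in\Theta .
\]
\end{assumption}

\begin{assumption}[Distribution of weights]\label{as:weights}
The weights are independent of each other and of $(\theta^*,x_{1:n})$. Their common law $W$ is supported on $[0,\infty)$, has mean 1, and is either $\mathrm{Exp}(1)$ or bounded.
\end{assumption}

With $b=0$, Assumption~\ref{as:ident} says that $\theta^*$ is the pseudo-true parameter, with a quadratic margin. A non-zero $b$ allows the maximum likelihood estimator to be inconsistent for $\theta^*$. Assumption~\ref{as:weights} allows $w_i=1$, so ordinary penalized likelihood is included.

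For identically distributed data with bounded scores, the natural norm is a multiple of $n^{1/2}$ times the Euclidean norm. The constants $B$ and $\mu$ then depend on the model but not on $n$.

In regression the constants do not depend on the dimension either. Let $t=(t_1,\ldots,t_n)$ be the vector of predictors, and let $\Theta$ be \emph{any} compact subset of $[-a,a]^n$. It may come from sparse linear functions, a smoothness class or a neural network. Suppose the working log likelihood is $T(x)t_i-A(t_i)$ up to a term free of $t$, with $T$ bounded and $A$ Lipschitz. Suppose also that $P_{s,i}$ depends only on $s_i$, that $\KL(P_{s,i}\|P_{t,i})\le c_1(s_i-t_i)^2$, and that the true mean $G(s_i)$ of $T(x_i)$ satisfies $G'\ge c_2>0$. For $b(t)=\sum_i\{\int_0^{t_i}G-A(t_i)\}$, the left side in Assumption~\ref{as:ident} is
\[
\sum_{i=1}^n\int_{s_i}^{t_i}\{G(u)-G(s_i)\}\,\mathrm{d}u\ \ge\ \frac{c_2}{2}\sum_{i=1}^n(s_i-t_i)^2 .
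\]
Assumptions~\ref{as:smooth} and \ref{as:ident} therefore hold for a fixed multiple of the Euclidean norm, with $B$ and $\mu$ free of $n$ and $\Theta$. This covers logistic regression with a wrong link or with label noise.

\begin{thm}\label{thm:existence}
Suppose Assumptions~\ref{as:smooth} and \ref{as:weights} hold.
\begin{enumerate}
\item[(a)] Every prior on $\Theta$ is preserved by some penalty and tie rule.
\item[(b)] Every penalty and tie rule preserve exactly one prior.
\item[(c)] Suppose that $W$ has a density and that $t\mapsto\{\ell_i(x_i,t)\}_{i\le n}$ is almost surely injective. Then ties have probability zero, and two penalties that preserve the same prior give the same $\tth$ almost surely.
\end{enumerate}
\end{thm}

Under the conditions of (c), priors and algorithms of the form \eqref{eq:pb} are thus in one-to-one correspondence. Priors with atoms or poles need no special treatment. The penalty in (a) is a Kantorovich potential for transporting the weighted log likelihood to $\pi$. The prior in (b) is the stationary law of the chain that alternately simulates data and refits; such chains appear in the study of iterated learning \citep{GK07}. The proof is in Appendix~\ref{app:existence}.

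\subsection{Finite-sample results}

\begin{thm}\label{thm:accuracy}
Suppose Assumptions~\ref{as:smooth}--\ref{as:weights} hold. There is a constant $C\ge4$, depending only on $B$, $\mu$ and $W$, such that for $\epsilon=1/(4C)$ and for every prior, penalty and tie rule,
\begin{equation}\label{eq:accuracy}
\tfrac13\{\RB(1)+\Delta\}\ \le\ R\ \le\ 5C\{\RB(\epsilon)+\Delta\}.
\end{equation}
Moreover, for every $\delta>0$,
\begin{equation}\label{eq:mass}
R\le C\Big[2\Delta+8\delta^2-\int\log\pi\{t:\|t-s\|\le\delta\}\,\pi(\mathrm{d}s)\Big].
\end{equation}
\end{thm}

A prior-preserving penalty therefore has $R\le5C\RB(\epsilon)$ for every prior. The two sides of \eqref{eq:accuracy} have the same order whenever thinning the sample by a constant factor changes the Bayes risk by a constant factor.

Inequality \eqref{eq:mass} involves the prior mass of balls of a single radius. If $\Theta$ can be partitioned into $N$ sets of diameter at most $\delta$, its last term is at most $\log N$. No entropy integral appears, although minimum contrast estimators over rich classes are known to be suboptimal \citep{BM93}. Within our assumptions, any such loss in prior-averaged risk is accounted for by $\Delta$.

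The idea of the proof is as follows. Whatever the penalty, the pair formed by the weighted data and $\tth$ is an optimal coupling of its own marginals. We construct a competing coupling. First we blur $\tth$ into a variable $\theta'$ that has law $\pi$ and carries little information about the data. Then we edit the data, as little as possible, until they are distributed as a sample from $\theta'$. The edit retains most of the overfit of $\tth$, and it raises the log likelihood by an amount of order $\|\theta'-\theta^*\|^2$. Optimality forces this amount to be small. The overfit itself never has to be bounded. Details are in Appendix~\ref{app:main}.

Combining Theorem~\ref{thm:accuracy} with Theorem~\ref{thm:existence}(b) gives a statement with no prior in it. Here $E_t$ denotes expectation given $\theta^*=t$.

\begin{cor}\label{cor:admissible}
Under the conditions of Theorem~\ref{thm:accuracy}, fix any penalty and tie rule. For every estimator $\hat\theta$ based on the $\epsilon$-thinned sample there is $t\in\Theta$ such that
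\[
E_t\|\tth-t\|^2\le10C\,E_t\|\hat\theta-t\|^2 .
\]
\end{cor}

\begin{proof}
Let $\pi$ be the preserved prior. Then $R\le5C\RB(\epsilon)\le10C\,E\|\hat\theta-\theta^*\|^2$. The inequality holds on average over $\pi$, and hence at some $t$.
\end{proof}

Unlike the results of \citet{C14} and \citet{CGZ17}, the corollary allows non-convex sets and penalties and a misspecified, non-Gaussian likelihood. Its competitor sees only a fraction of the data, while theirs sees all of it.

We next compare the error with the reported spread. Here the penalty may be random. It has the form $\psi(t,\zeta)$, jointly measurable, where $\zeta$ is independent of $(\theta^*,x_{1:n},w_{1:n})$ and is generated afresh for each draw. This includes pseudo-samples and the randomly weighted penalty of \citet{NPX21}.

\begin{thm}\label{thm:spread}
Suppose Assumptions~\ref{as:smooth} and \ref{as:ident} hold. Let the weights be as in Assumption~\ref{as:weights}, except that $W$ may be any law on $[0,\infty)$ with mean 1, second moment $m<\infty$ and $p_0=W(\{0\})>0$. Then for every prior, every fixed or random penalty and every tie rule,
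\[
\tfrac13(V+\Delta)\ \le\ R\ \le\ C'\Big(\frac{V}{p_0}+\Delta\Big),\qquad C'=2\Big\{1+\frac{(8m)^{1/2}}{\mu}\Big\}^2 .
\]
\end{thm}

Poisson weights satisfy these conditions. Weights uniform on $\{0,2\}$ satisfy the conditions of both theorems. With these weights, a fixed prior-preserving penalty reports a spread of the same order as its error, and both are at most of order $\RB(\epsilon)$. Theorem~\ref{thm:accuracy} does not extend to random penalties, since a random penalty can confine $\tth$ to a single draw from $\pi$.

\subsection{Choice of $w_0$}

The results apply to $\psi=w_0\log\pi$ whenever this is a penalty, and they suggest choosing $w_0$ to minimize $\Delta$. Since $\Delta\le R$ for each $w_0$, a minimizer has error at most $5C\{\RB(\epsilon)+\inf_{w_0}R\}$. Under Theorem~\ref{thm:spread}, a minimizer of $V+\Delta$ is within a constant factor of the best $w_0$. Both criteria depend only on $\pi$ and the marginal law of the data. They do not require knowing which parameter generated which data set. Section~\ref{sec:normal} compares prior preservation with the rule of \citet{P21}.

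\section{Extending prior preservation to hierarchical models}\label{sec:hier}

A prior-preserving penalty depends on the marginal law of the data. Under misspecification this law is unknown, but a hierarchical model provides a sample from it. Suppose that $K$ groups, with parameters $\theta_k^*$ and observations $x_{k,1},\ldots,x_{k,n}$, are generated independently from \eqref{eq:truth}. Let $\pi_0$ be the analyst's prior for a group parameter, either fixed or fitted on other groups and then held fixed. Algorithm~\ref{alg:match} matches the groups to draws from $\pi_0$.

\begin{algorithm}[ht]
\caption{Posterior Bootstrap for hierarchical models via matching, returns one draw}\label{alg:match}
\begin{algorithmic}[1]
\State Generate $\bar\theta_1,\ldots,\bar\theta_K$ from $\pi_0$ and weights $w_{k,i}$ from $W$, all independently.
\State Choose $\sigma$ uniformly among the permutations maximizing $\sum_{k,i}w_{k,i}\log f_i(x_{k,i}|\bar\theta_{\sigma(k)})$.
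\State \Return $\tth_k=\bar\theta_{\sigma(k)}$ for $k=1,\ldots,K$.
\end{algorithmic}
\end{algorithm}

Step 2 is a linear assignment problem, and different draws can be computed in parallel. The algorithm needs only samples from $\pi_0$. It involves neither $w_0$ nor an effective sample size.

\begin{thm}\label{thm:hier}
Suppose Assumptions~\ref{as:smooth} and \ref{as:ident} hold for one group, and let $R$ and $V$ refer to $\tth_1$. For all $K$ and $n$, the variables $\tth_1,\ldots,\tth_K$ are marginally independent with law $\pi_0$. For weights as in Theorem~\ref{thm:accuracy},
\[
R\le5C\big[\RB(\epsilon)+E\{\Was(\hat\pi_K,\hat\pi_{0,K})^2\}\big],
\]
where $\hat\pi_K$ and $\hat\pi_{0,K}$ are the empirical laws of independent samples of size $K$ from $\pi$ and $\pi_0$. For weights as in Theorem~\ref{thm:spread},
\[
R\le C'\{V/p_0+\Was(\pi,\pi_0)^2\}.
\]
\end{thm}

As $K\to\infty$ with $n$ fixed, the last term of the first bound tends to $\Was(\pi,\pi_0)^2$. If $\pi_0=\pi$, the algorithm therefore attains the bound $5C\RB(\epsilon)$ in the limit without knowing the true likelihood, and the second bound has no remainder for any $K$. The proof is in Appendix~\ref{app:hier}.

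\section{Illustrations}\label{sec:illus}
\subsection{Toy examples}

Let $x_i\in\{-1,1\}$ follow the correctly specified model $f_i(x|t)=(1+xt_i)/2$, with $\Theta\subseteq[-1/2,1/2]^n$. Assumptions~\ref{as:smooth} and \ref{as:ident} hold for twice the Euclidean norm, with $B=2$ and $\mu=1/8$. Let $\pi$ be uniform on $\Theta$ and $\psi=w_0\log\pi$, so that all values of $w_0$ give the same algorithm.

\begin{prop}\label{prop:toy}
In this model the following hold.
\begin{enumerate}
\item[(a)] Let $\Theta=\{t:\sum_i|t_i|\le1/2\}$ and $W=\mathrm{Exp}(1)$. There is $c>0$ such that $R\ge cn^{2/3}\RB(\epsilon)$ for all large $n$ and all $\epsilon$.
\item[(b)] Let $\Theta=\{\pm(1/2,\ldots,1/2)\}$ and $W=\mathrm{Exp}(1)$. Then $\Delta=0$, and $R/\RB(\epsilon)\to\infty$ as $n\to\infty$ for every $\epsilon>1/2$.
\item[(c)] Let $\Theta=\{-1/2,1/2\}^n$, with ties broken uniformly, and let $p_0=W(\{0\})\ge0$. Then $\Delta=0$, $R>0$ and $V\le4p_0R$.
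\end{enumerate}
\end{prop}

By (a), the logarithmic penalty can lose a power of $n$ against the prior-preserving one, even for a flat prior on a convex set. By (b), thinning cannot be removed from Theorem~\ref{thm:accuracy}. By (c), the factor $1/p_0$ in Theorem~\ref{thm:spread} has the right order. In particular, the spread controls the error throughout our class of models if and only if the weights have an atom at zero.

\subsection{The misspecified normal location model}\label{sec:normal}

The toy model of \citet{P21} has unbounded scores, but our argument applies to it directly and gives explicit constants. The working model is $N(t,\Sigma_1)$ with $t\in\R^d$, while $x_i\sim N(\theta^*,\Sigma_2)$. Both matrices are positive definite, and $\pi$ has a finite second moment. Put $\|t\|^2=n\,t^T\Sigma_1^{-1}t$ and rescale the weights to sum to $n$. Then
\begin{equation}\label{eq:normal}
\tth\in\argmax_t\{-\|y-t\|^2/2+\psi(t)\},\qquad y=\frac{\sum_iw_ix_i}{\sum_iw_i}.
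\end{equation}
Since $y$ has a density, there is a closed convex function $\varphi$ such that $\nabla\varphi(y)\sim\pi$ \citep{Br91,Mc95}. The penalty $\psi(t)=\|t\|^2/2-\varphi^*(t)$ gives $\tth=\nabla\varphi(y)$ and so preserves $\pi$. Here the gradient and the conjugate $\varphi^*$ refer to the inner product of $\|\cdot\|$.

\begin{thm}\label{thm:normal}
Suppose that \eqref{eq:normal} preserves $\pi$.
\begin{enumerate}
\item[(a)] For exponential weights and $n\ge2$,
\[
R\le\frac{V}{1-r_n},\qquad r_n=E\Big\{\frac{(\sum_iw_i)^2}{n\sum_iw_i^2}\Big\}<1 .
\]
The constant tends to 2. It cannot be replaced by a number below $2n/(n-1)$, even for $d=1$.
\item[(b)] Suppose instead that $y\mid\theta^*\sim N(\theta^*,v\Sigma_2/n)$, and define $\RB(\epsilon)$ from one observation $N\{\theta^*,\Sigma_2/(\epsilon n)\}$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $\Sigma_1^{-1}\Sigma_2$. If $q=2(v\epsilon\lambda_{\max}/\lambda_{\min})^{1/2}<1$, then
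\[
R\le\RB(\epsilon)/(1-q).
\]
\end{enumerate}
\end{thm}

In this model exponential weights understate the squared error by at most a factor $2+o(1)$, uniformly over priors, dimensions and covariance matrices, and the factor 2 is sharp. In (b), $v=2$ is the normal approximation to the bootstrap and $v=1$ is penalized least squares.

For comparison with $w_0$, take $v=2$ and $\pi=N(0,\Sigma_0)$. The map $\nabla\varphi$ is linear, so $\psi(t)=-t^TQt/2$ for a symmetric $Q$, and $y=\tth+\Sigma_1Q\tth/n$. Equating covariances gives
\[
\Sigma_1Q\Sigma_0+\Sigma_0Q\Sigma_1+\Sigma_1Q\Sigma_0Q\Sigma_1/n=2\Sigma_2 .
\]
A solution exists whatever the correlations. For $d=1$, $\Sigma_1=1$ and $Q=w_0/\Sigma_0$, the equation reads $w_0+w_0^2/(2n\Sigma_0)=\Sigma_2$. Its positive root tends to $\Sigma_2$, which is the value that \citet{P21} obtains from the Edgeworth expansion. The proofs for this section are in Appendix~\ref{app:illus}.

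\section{Limitations of prior-preserving penalties}

Apart from Corollary~\ref{cor:admissible}, our bounds are averages over the prior. They do not give coverage at each parameter value, and they do not say that the draws approximate the posterior for a given data set. The constant $C$ is large and has not been optimized. Unbounded scores are treated only in the normal location model.

Computing the penalty is a transport problem, which may be hard in high dimension. Algorithm~\ref{alg:match} is most useful when each group has few parameters, because empirical laws converge slowly otherwise. Finally, Theorem~\ref{thm:hier} concerns the group parameters. It does not address inference on a hyperparameter of $\pi_0$.

\appendix

\section{Proof of Theorem~\ref{thm:existence}}\label{app:existence}

Write $x=x_{1:n}$, $w=w_{1:n}$, $P_t=\bigotimes_iP_{t,i}$ and $L(t;x,w)=\sum_iw_i\ell_i(x_i,t)$. By Assumption~\ref{as:smooth}, $L(\cdot;x,w)$ is a random element of the space $\mathcal{C}(\Theta)$ of continuous functions, and its supremum norm is at most $B\sum_iw_i$.

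\begin{proof}
(a) We use Kantorovich duality \citep[Theorem 5.10(iii)]{V09}. For a continuous cost on a product of Polish spaces, bounded in absolute value by a sum of continuous integrable functions of the two arguments, the primal and dual problems have solutions and equal values. Apply this to the cost $(F,t)\mapsto-F(t)$, with marginals the law of $L$ and $\pi$. We obtain a coupling $(L,\tth)$ and functions $\Phi$ and $\psi_0$ such that
\[
F(t)+\psi_0(t)\le\Phi(F)\qquad\text{for all }F\in\mathcal{C}(\Theta),\ t\in\Theta,
\]
with equality and finite values at $(L,\tth)$ almost surely. Both properties persist if $\psi_0$ is replaced by $\psi(t)=\inf_F\{\Phi(F)-F(t)\}\ge\psi_0(t)$. This function is upper semicontinuous, and $\tth$ maximizes $L+\psi$. The conditional law of $\tth$ given $L$ provides the tie rule.

(b) Let $\mathcal{K}(s,\cdot)$ be the law of $\tth$ given $\theta^*=s$. The total variation distance between $\mathcal{K}(s,\cdot)$ and $\mathcal{K}(t,\cdot)$ is at most that between $P_s$ and $P_t$. By Lemma~2.6 of \citet{Ts09}, the latter is at most
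\[
1-\tfrac12\exp\{-\KL(P_s\|P_t)\}\le1-\tfrac12\exp\{-\mathrm{diam}(\Theta)^2\}<1 .
\]
Hence $\pi\mapsto\pi\mathcal{K}$ is a strict contraction in total variation, and it has a unique fixed point.

(c) For fixed $x$, the function $\Phi(w)=\max_t\{L(t;x,w)+\psi(t)\}$ is finite and convex, so it is differentiable almost everywhere. Each maximizer $t$ gives a subgradient $\{\ell_i(x_i,t)\}_{i\le n}$. By injectivity the maximizer is almost surely unique.

Let $\psi_1$ and $\psi_2$ both preserve $\pi$, with maximizers $\tth_1$ and $\tth_2$ for the same $(x,w)$. The variables $\psi_j(\tth_j)$ differ from $\max\psi_j$ by at most $2B\sum_iw_i$, so both penalties are $\pi$-integrable. The differences
\[
(L+\psi_1)(\tth_1)-(L+\psi_1)(\tth_2),\qquad (L+\psi_2)(\tth_2)-(L+\psi_2)(\tth_1)
\]
are non-negative, and their sum has mean zero. Both vanish almost surely, so $\tth_1=\tth_2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:accuracy} and \ref{thm:spread}}\label{app:main}

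\subsection{Notation}

We write $\MI(X;Y|Z)$ for conditional mutual information, $m=E(w_1^2)$ and $\chi(u)=\min(u^2,|u|)$. For a random vector, $\var(X)=E\|X-EX\|^2$. We use the data processing inequality, and the bound $\MI(X;Y|Z)\le E\,\KL\{\mathrm{law}(X|Y,Z)\|Q_Z\}$, valid for any law $Q_Z$ that depends only on $Z$. Measuring the cost of a data-dependent choice by mutual information follows \citet{RZ16} and \citet{XR17}.

\subsection{Auxiliary results}

The first lemma is the only place where we use that $\tth$ is a maximizer.

\begin{lemma}\label{lem:opt}
Let $(x^\circ,w^\circ)$ be defined jointly with $(x,w,\zeta,\tth)$, and suppose that $(x^\circ,w^\circ,\zeta)$ has the same law as $(x,w,\zeta)$. For a fixed penalty, $\zeta$ is omitted. Then
\[
E\{L(\tth;x^\circ,w^\circ)-L(\tth;x,w)\}\le0 .
\]
\end{lemma}

\begin{proof}
Let $X$ and $X^\circ$ be the maxima of the penalized objective for the two weighted data sets. They are finite and have the same law. The variable $Y$ inside the expectation is integrable, and $Y\le X^\circ-X$. Clip $X$ and $X^\circ$ to $[-k,k]$. The difference of the clipped variables has mean zero, is at least $-|Y|$, and tends to $X^\circ-X$ as $k\to\infty$. Fatou's lemma gives $E(Y)\le0$.
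\end{proof}

The second lemma collects transport inequalities of \citet{M96} and \citet{Ta96}.

\begin{lemma}\label{lem:transport}
Let $P=P_1\otimes\cdots\otimes P_n$ and $\KL(Q\|P)<\infty$.
\begin{enumerate}
\item[(a)] There is a coupling of $z\sim Q$ and $z'\sim P$ with $\sum_iE\{\pr(z_i'\ne z_i|z)^2\}\le2\KL(Q\|P)$.
\item[(b)] If every $P_i$ equals the law $W$ of Assumption~\ref{as:weights}, there is a coupling with
\[
\sum_iE\,\chi\{z_i-E(z_i'|z)\}\le\kappa\,\KL(Q\|P),
\]
where $\kappa$ depends only on $W$.
\end{enumerate}
If $P$ and $Q$ depend measurably on a parameter, the couplings can be chosen to do so too.
\end{lemma}

\begin{proof}
(a) Let $r_i$ be the density of $Q(\mathrm{d}z_i|z_{1:i-1})$ with respect to $P_i$. Given $z$, independently for each $i$, keep $z_i$ with probability $\min\{1,1/r_i(z_i)\}$. Otherwise draw $z_i'$ from the law proportional to $(1-r_i)_+P_i$. Given $(z_{1:i-1},z'_{1:i-1})$, the variable $z_i'$ has law $P_i$, so $z'\sim P$. Also
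\[
E\{\pr(z_i'\ne z_i|z)^2\}\le E\int_{r_i>1}\frac{(r_i-1)^2}{r_i}\,\mathrm{d}P_i\le2E\int(r_i\log r_i-r_i+1)\,\mathrm{d}P_i,
\]
because $r\log r-r+1=\int_1^r(r-u)u^{-1}\mathrm{d}u$. Sum over $i$ and use the chain rule.

(b) If $W$ is supported on $[0,\bar w]$, part (a) gives $\kappa=2\bar w^2$. For products of the two-sided exponential law, \citet[Theorem 1.2]{Ta96} gives a coupling with $\sum_iE\chi(z_i-z_i')\le\kappa_0\KL(Q\|P)$, where $\kappa_0$ is absolute. The same bound holds for $\mathrm{Exp}(1)$: attach independent signs to $z$, which leaves the divergence unchanged, and take absolute values afterwards. The convex function equal to $u^2$ on $[-1,1]$ and to $2|u|-1$ elsewhere lies between $\chi$ and $2\chi$. Jensen's inequality then gives the claim with $\kappa=2\kappa_0$.

The coupling in (a) is explicit. For the exponential case, optimal couplings can be selected measurably \citep[Corollary 5.22]{V09}.
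\end{proof}

\subsection{The competing coupling}

\begin{lemma}\label{lem:key}
Suppose Assumptions~\ref{as:smooth} and \ref{as:ident} hold. Let $\theta'$ have law $\pi$ and be defined jointly with the other variables, and put $S=E\|\tth-\theta'\|^2$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:weights}, for a fixed penalty,
\[
R\le C\{S+\MI(\theta';x,w|\theta^*)\},\qquad C=4+\frac{16(\kappa+8m)}{\mu^2}+\frac{8B\kappa}{\mu}.
\]
\item[(b)] Suppose instead that $\theta'$ is independent of $(x,w,\zeta)$ given $\theta^*$. For any law $W$ on $[0,\infty)$ with mean 1 and $m<\infty$, and any fixed or random penalty, $R\le C'S/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $A=E\|\theta^*-\theta'\|^2$. We may assume that $\MI=\MI(\theta';x,w|\theta^*)$ is finite. By the chain rule $\MI=\MI_x+\MI_w$, where
\[
\MI_x=E\,\KL\{\mathrm{law}(x|\theta^*,\theta')\|P_{\theta^*}\},\qquad
\MI_w=E\,\KL\{\mathrm{law}(w|\theta^*,\theta',x)\|W^{\otimes n}\}.
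\]

\emph{Construction.} We generate three new variables in turn, each with fresh randomness.
\begin{enumerate}
\item Conditionally on $(\theta^*,\theta',x)$, use Lemma~\ref{lem:transport}(b) to generate $w'\sim W^{\otimes n}$ from $w$. Put $u_i=w_i-E(w_i'|\theta^*,\theta',x,w)$.
\item Conditionally on $(\theta^*,\theta')$, use Lemma~\ref{lem:transport}(a) to generate $x'\sim P_{\theta^*}$ from $x$. Put $v_i=\pr(x_i'\ne x_i|\theta^*,\theta',x)$.
\item Conditionally on $(\theta^*,\theta')$, use Lemma~\ref{lem:transport}(a) to generate $x''\sim P_{\theta'}$ from $x'$. Put $v_i'=\pr(x_i''\ne x_i'|\theta^*,\theta',x')$.
\end{enumerate}
Each of these conditional expectations is unchanged if we also condition on all previously generated variables, including $\tth$. The vector $w'$ is independent of $(\theta^*,\theta',x,x',x'')$. Consequently both $(\theta^*,x',w')$ and $(\theta',x'',w')$ have the law of $(\theta^*,x,w)$. Lemma~\ref{lem:transport} and Assumption~\ref{as:smooth} give
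\begin{equation}\label{eq:costs}
\sum_iE\chi(u_i)\le\kappa\MI_w,\qquad
\sum_iE\{(w_i'v_i)^2\}\le2m\MI_x,\qquad
\sum_iE\{(w_i'v_i')^2\}\le2mA .
\end{equation}

\emph{Loss in steps 1 and 2.} Let $g_i=\ell_i(\cdot,\tth)-\ell_i(\cdot,\theta^*)$ and $\rho_i=\rho_i(\tth,\theta^*)$, so that $|g_i|\le\rho_i\le B$ and $\sum_iE(\rho_i^2)\le R$. Since $L(\theta^*;x,w)$ and $L(\theta^*;x',w')$ have the same mean,
\begin{align*}
E\{L(\tth;x,w)-L(\tth;x',w')\}
&=E\sum_iu_ig_i(x_i)+E\sum_iw_i'\{g_i(x_i)-g_i(x_i')\}\\
&\le E\sum_i|u_i|\rho_i+2E\sum_iw_i'v_i\rho_i .
\end{align*}
Considering $|u_i|\le1$ and $|u_i|>1$ separately shows that $|u_i|\rho_i\le\chi(u_i)^{1/2}\rho_i+B\chi(u_i)$. By \eqref{eq:costs} and the Cauchy--Schwarz inequality,
\begin{align}
E\{L(\tth;x,w)-L(\tth;x',w')\}
&\le(\kappa\MI_wR)^{1/2}+B\kappa\MI_w+(8m\MI_xR)^{1/2}\notag\\
&\le\{(\kappa+8m)\MI R\}^{1/2}+B\kappa\MI .\label{eq:loss}
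\end{align}

\emph{Gain in step 3.} Let $h_i=\ell_i(\cdot,\tth)-\ell_i(\cdot,\theta')$. Then
\[
E\{L(\tth;x'',w')-L(\tth;x',w')\}
=E\{M(\theta',\theta')-M(\theta^*,\theta')\}+E\sum_iw_i'\{h_i(x_i'')-h_i(x_i')\}.
\]
As $\theta'$ and $\theta^*$ have the same law, the first term on the right equals
\[
E\big[\{M(\theta^*,\theta^*)-b(\theta^*)\}-\{M(\theta^*,\theta')-b(\theta')\}\big],
\]
which is at least $\mu A$ by Assumption~\ref{as:ident}. The second is at least $-2E\sum_iw_i'v_i'\rho_i(\tth,\theta')$. Using \eqref{eq:costs} again,
\begin{equation}\label{eq:gain}
E\{L(\tth;x'',w')-L(\tth;x',w')\}\ge\mu A-(8mAS)^{1/2}.
\end{equation}

\emph{Conclusion.} Lemma~\ref{lem:opt}, applied to $(x'',w')$, says that the left side of \eqref{eq:gain} is at most the left side of \eqref{eq:loss}. Hence
\[
\mu A\le(8mAS)^{1/2}+\{(\kappa+8m)\MI R\}^{1/2}+B\kappa\MI .
\]
Now $(8mAS)^{1/2}\le\mu A/2+4mS/\mu$ and $R\le2A+2S$, so
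\[
R\le\Big(2+\frac{16m}{\mu^2}\Big)S+\frac4\mu\{(\kappa+8m)\MI R\}^{1/2}+\frac{4B\kappa}{\mu}\MI .
\]
The middle term is at most $R/2+8(\kappa+8m)\MI/\mu^2$. Since $R$ is finite, rearranging proves (a).

(b) Take $w'=w$ and $x'=x$, and perform step 3 only. The pair $(w,\zeta)$ is independent of $(\theta^*,\theta',x,x'')$, so \eqref{eq:gain} holds and Lemma~\ref{lem:opt} applies to $(x'',w)$. Thus $\mu A\le(8mAS)^{1/2}$. The claim follows from $R^{1/2}\le A^{1/2}+S^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:accuracy}}

\begin{proof}
The pair $(\tth,\theta^*)$ couples $\tilde\pi$ and $\pi$, so $R\ge\Delta$. Since $\tth$ is a randomized estimator, $R\ge\RB(1)/2$. This gives the lower bound.

For the upper bounds, generate $\theta^\circ\sim\pi$ from $\tth$ by an optimal coupling, so that $E\|\tth-\theta^\circ\|^2=\Delta$.

To prove \eqref{eq:accuracy}, generate a fresh $\epsilon$-thinned sample $z$ from $P_{\theta^\circ}$, and draw $\theta'$ from the posterior given $z$. Then $\theta'\sim\pi$ and $E\|\theta^\circ-\theta'\|^2=\RB(\epsilon)$, so $S\le2\Delta+2\RB(\epsilon)$. Given $\theta^*$, the variables $(x,w)$, $\theta^\circ$, $z$, $\theta'$ form a Markov chain. Comparing $z$ with a thinned sample from $P_{\theta^*}$, we get
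\[
\MI(\theta';x,w|\theta^*)\le\MI(z;\theta^\circ|\theta^*)
\le\epsilon\sum_iE\,\KL(P_{\theta^\circ,i}\|P_{\theta^*,i})
\le\epsilon E\|\theta^\circ-\theta^*\|^2\le2\epsilon(R+\Delta).
\]
For $\epsilon=1/(4C)$, Lemma~\ref{lem:key}(a) gives $R\le2C\{\Delta+\RB(\epsilon)\}+(R+\Delta)/2$. This implies \eqref{eq:accuracy}.

To prove \eqref{eq:mass}, draw $z$ instead from $\pi$ conditioned on the closed ball of radius $\delta$ around $\theta^\circ$. This ball has positive mass almost surely. Draw $\theta'$ from the conditional law of $\theta^\circ$ given $z$. Then $\theta'\sim\pi$ and $\|\theta'-\theta^\circ\|\le2\delta$, so $S\le2\Delta+8\delta^2$. Moreover
\[
\MI(\theta';x,w|\theta^*)\le E\,\KL\{\mathrm{law}(z|\theta^\circ)\|\pi\}=-E\log\pi\{t:\|t-\theta^\circ\|\le\delta\}.
\]
Lemma~\ref{lem:key}(a) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spread}}

\begin{proof}
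Given $x$, the draw is independent of $\theta^*$, so $V=2E\,\var(\tth|x)\le2R$. Together with $\Delta\le R$ this gives the lower bound.

Let $\tth_2$ be the output of an independent run on a fresh data set from $P_{\theta^*}$, and put $U=E\|\tth-\tth_2\|^2=2E\,\var(\tth|\theta^*)$. Generate $\theta'\sim\pi$ from $\tth_2$ by an optimal coupling. Then $S\le2U+2\Delta$, and Lemma~\ref{lem:key}(b) gives $R\le C'(U+\Delta)$. By the law of total variance,
\begin{equation}\label{eq:total}
V=U-2E\,\var\{E(\tth|x)\mid\theta^*\}.
\end{equation}
It remains to show that, conditionally on $\theta^*$,
\begin{equation}\label{eq:maxcorr}
\var\{E(\tth|x)\}\le(1-p_0)\var(\tth),
\end{equation}
since this yields $U\le V/p_0$. The argument is the usual tensorization of maximal correlation \citep{W75}.

Fix $\theta^*$. Let $z_i=(w_i,x_i)$ if $w_i>0$, and let $z_i$ be a fixed symbol otherwise. Then $F=E(\tth|x,w)$ is a function of the independent variables $z_1,\ldots,z_n$. Put
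\[
F_i=E(F|z_{1:i})-E(F|z_{1:i-1}),\qquad G_i=E(F_i|z_{1:i-1},x_i).
\]
Given $z_{1:i-1}$, the variable $G_i$ has mean zero and differs by a constant from $E(F_i1_{w_i>0}|z_{1:i-1},x_i)$. Hence
\[
E\|G_i\|^2\le E\|E(F_i1_{w_i>0}|z_{1:i-1},x_i)\|^2\le(1-p_0)E\|F_i\|^2
\]
by the Cauchy--Schwarz inequality. The variables $E(F_i|x)=E(G_i|x)$ are martingale differences with respect to $x_1,\ldots,x_n$. Therefore
\[
\var\{E(\tth|x)\}=\sum_iE\|E(G_i|x)\|^2\le(1-p_0)\sum_iE\|F_i\|^2=(1-p_0)\var(F).
\]
As $\var(F)\le\var(\tth)$, this proves \eqref{eq:maxcorr}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hier}}\label{app:hier}

\begin{proof}
Given $\bar\theta=(\bar\theta_1,\ldots,\bar\theta_K)$, the weighted groups are exchangeable and ties are broken uniformly. Hence $\sigma$ is uniform and independent of $\bar\theta$, and the output has law $\pi_0^{\otimes K}$.

Regard all groups as one model with parameter set $\Theta^K$, squared norm $\sum_k\|t_k\|^2$ and prior $\pi^{\otimes K}$. Assumptions~\ref{as:smooth} and \ref{as:ident} hold with the same $B$ and $\mu$. The error, spread and Bayes benchmark of this model are $KR$, $KV$ and $K\RB(\epsilon)$. Algorithm~\ref{alg:match} is \eqref{eq:pb} with the random penalty equal to $0$ on the permutations of $\bar\theta$ and to $-\infty$ elsewhere. Since $\Was(\pi_0^{\otimes K},\pi^{\otimes K})^2\le K\Was(\pi_0,\pi)^2$, Theorem~\ref{thm:spread} gives the second bound.

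For the first bound, condition on $\bar\theta$. The penalty is now fixed, and the output is a uniform permutation of $\bar\theta$. To couple this law with $\pi^{\otimes K}$, draw a vector from $\pi^{\otimes K}$ and choose uniformly among the permutations that bring $\bar\theta$ closest to it. By exchangeability the chosen permutation is uniform. The cost of this coupling is $KE\{\Was(\hat\pi_K,\hat\pi_{0,K})^2\mid\bar\theta\}$, where $\hat\pi_{0,K}$ is the empirical law of $\bar\theta$. Apply Theorem~\ref{thm:accuracy}, average over $\bar\theta$ and divide by $K$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:illus}}\label{app:illus}

\subsection{Proof of Proposition~\ref{prop:toy}}

\begin{proof}
The claims do not depend on the scale of the norm, so we use the Euclidean norm.

(a) Each $2|\theta_i^*|$ has the $\mathrm{Beta}(1,n)$ law. Thus $E\|\theta^*\|^2\le1/(2n)$ and $\RB(\epsilon)\le1/n$. The draw maximizes $\sum_iw_i\log(1+|t_i|)$ on $\Theta$, so $\sum_i|\tth_i|=1/2$. If $\tth_i\ne0$, optimality gives $w_i/(1+|\tth_i|)\ge w_j/(1+|\tth_j|)$ for all $j$, whence $w_i\ge(2/3)\max_jw_j$.

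We have $\max_jw_j\ge\log n$ with probability at least $1-e^{-1}$. The expected number of weights above $(2/3)\log n$ is $n^{1/3}$. By Markov's inequality, with probability at least $1/3$ the draw has at most $4n^{1/3}$ non-zero coordinates, and then $\|\tth\|^2\ge n^{-1/3}/16$. It follows that $R^{1/2}\ge(n^{-1/3}/48)^{1/2}-(2n)^{-1/2}$, which proves the claim.

(b) By symmetry $\Delta=0$. When $\pr(x_i=1)=3/4$, the draw is wrong exactly when $\sum_iw_ix_i<0$, apart from a null event. By Cram\'er's theorem,
\[
R^{1/n}\to\inf_{|\lambda|<1}\Big(\frac{3/4}{1+\lambda}+\frac{1/4}{1-\lambda}\Big)=1-\frac{h}{2},\qquad h=1-\frac{3^{1/2}}{2}.
\]
Let $p_+$ and $p_-$ be the two possible densities of the thinned sample. A posterior draw is wrong with probability $\int p_+p_-/(p_++p_-)\le\int(p_+p_-)^{1/2}=(1-\epsilon h)^n$. Hence $\RB(\epsilon)\le n(1-\epsilon h)^n$, and the ratio diverges for $\epsilon>1/2$.

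(c) If $w_i>0$ then $\tth_i=x_i/2$. Otherwise $\tth_i$ is uniform on $\{-1/2,1/2\}$. The coordinates are marginally independent and uniform, so $\Delta=0$. Each is wrong with probability at least $1/4$, so $R\ge n/4$. Finally $V=n\{1-(1-p_0)^2\}/2\le np_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}

\begin{proof}
The maximizer is a subgradient of a convex function at $y$, and $y$ has a positive density. Hence $\tth$ is almost surely a function of $y$. Write $y=\theta^*+\xi$, where $\xi$ is centred and independent of $\theta^*$.

Suppose that $\theta'\sim\pi$, and that $\xi'$ has the law of $\xi$ and is independent of $(\theta^*,\theta')$. Then $\theta'+\xi'$ has the law of $y$. The proof of Lemma~\ref{lem:opt}, applied to the objective $\langle y,t\rangle-\|t\|^2/2+\psi(t)$, gives $E\langle\tth,\theta'+\xi'-y\rangle\le0$. Since $E\|\theta'\|^2=E\|\theta^*\|^2$ and $E\langle\theta^*,\xi-\xi'\rangle=0$, this is equivalent to
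\begin{equation}\label{eq:normalkey}
R-E\|\tth-\theta'\|^2\le2E\langle\tth-\theta^*,\xi-\xi'\rangle .
\end{equation}

(a) Take $\theta'=\tth_2$, the output for a fresh data set at $\theta^*$, and $\xi'=\xi$. Then \eqref{eq:normalkey} gives $R\le U$. By \eqref{eq:total} it suffices to show that $\var\{E(\tth|x)\}\le r_n\var(\tth)$ conditionally on $\theta^*$.

Write $x_i=\theta^*+\Sigma_2^{1/2}e_i$, and let $a=w/(\sum_iw_i^2)^{1/2}$. For fixed $w$, the draw is a function of the standard normal vector $\sum_ia_ie_i$. Put $s(w)^2=\var(\tth|w)$. For two weight vectors $w$ and $w^\dagger$, the corresponding normal vectors have cross-covariance $a^Ta^\dagger\in[0,1]$ times the identity. The inequality of \citet{Ge41}, which follows from the Hermite expansion, bounds the trace of the covariance of the two draws by $(a^Ta^\dagger)s(w)s(w^\dagger)$. Averaging over independent $w$ and $w^\dagger$ gives
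\[
\var\{E(\tth|x)\}\le\sum_i[E\{a_is(w)\}]^2\le\lambda\,E\{s(w)^2\}\le\lambda\,\var(\tth),
\]
where $\lambda$ is the largest eigenvalue of $E(aa^T)$. This matrix has equal diagonal entries and equal positive off-diagonal entries, so $\lambda=E\{(\sum_ia_i)^2\}/n=r_n$. The Cauchy--Schwarz inequality gives $r_n<1$. The law of large numbers and bounded convergence give $r_n\to1/2$.

For the lower bound take $d=1$ and $\Sigma_1=\Sigma_2=1$, and measure errors by the absolute value. Let $\theta^*=\delta\xi^\circ$, where $\xi^\circ$ is an independent copy of $\xi$. The preserving map is the increasing rearrangement. Thus $(y,\tth/\delta)$ is an optimal coupling of the laws of $\xi+\delta\xi^\circ$ and $\xi$, and $E\{(\tth/\delta-y)^2\}\le\delta^2E(\xi^2)$. Hence $\tth/\delta\to\xi$ in mean square as $\delta\to0$. We have $E(\xi^2)=2/(n+1)$ and $\var\{E(\xi|e_{1:n})\}=1/n$. Therefore
\[
\frac{R}{\delta^2}\to\frac{4}{n+1},\qquad \frac{V}{\delta^2}\to2\Big(\frac{2}{n+1}-\frac1n\Big),\qquad \frac RV\to\frac{2n}{n-1}.
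\]

(b) Generate $z\sim N\{\tth,\Sigma_2/(\epsilon n)\}$ and draw $\theta'$ from the posterior given $z$. Since $\tth\sim\pi$, we have $\theta'\sim\pi$ and $E\|\tth-\theta'\|^2=\RB(\epsilon)$. Comparing the conditional law of $z$ with $N\{\theta^*,\Sigma_2/(\epsilon n)\}$ gives
\[
\MI(\theta';\xi|\theta^*)\le\frac{\epsilon R}{2\lambda_{\min}} .
\]
By \citet[Theorem 1.1]{Ta96}, a normal law $\gamma$ whose covariance operator has norm $\tau$ satisfies $\Was(Q,\gamma)^2\le2\tau\KL(Q\|\gamma)$ for all $Q$. For the law of $\xi$ we have $\tau=v\lambda_{\max}$. Applying this conditionally on $(\theta^*,\theta')$ produces a variable $\xi'$ as required above, with
\[
E\|\xi-\xi'\|^2\le v\epsilon R\lambda_{\max}/\lambda_{\min}=q^2R/4 .
\]
By \eqref{eq:normalkey} and the Cauchy--Schwarz inequality, $R-\RB(\epsilon)\le qR$.
\end{proof}

\end{document}
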